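\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title[PoS mean field model by shooting]{Local well-posedness of a Proof of Stake mean field model -- a proof by shooting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit Tang's mean field model of miners who stake tokens on a Proof of Stake blockchain and trade them on a centralized exchange.
Tang proved that, over a short horizon, exactly one equilibrium trading rate obeys a prescribed large bound.
The assumptions are a smooth nondecreasing token supply, a positive initial stake, a smooth uniformly convex transaction cost, and a continuous initial profile supported away from the boundary.
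We give a short proof of this theorem that needs no stability estimate and no fixed-point argument on a space of strategies.
The equilibria correspond to the zeros of one function of one real variable, and this function is the identity when the horizon is zero.
\end{abstract}

\maketitle

\section{Introduction}
\label{sc1}

In a Proof of Stake (PoS) blockchain, new tokens go to the miners in proportion to the tokens that they have staked.
A miner who buys on an exchange therefore increases her future rewards.
When all the miners buy, however, the price goes up and the reward per staked token goes down.
So her best decision today depends on what the population will do later, while the state of the population records what it did earlier.

Building on \cite{Tangsuv, TY}, Tang \cite{Tang} described this interaction by a mean field model with Almgren--Chriss price impact \cite{AC}.
It couples a backward Hamilton--Jacobi--Bellman (HJB) equation to a forward continuity equation through the average trading rate $\nu(\cdot)$.
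The main result, \cite[Theorem 3.1]{Tang}, holds under regularity, convexity and support assumptions that are recalled in Theorem \ref{thm:main}.
It says that for $M$ large and a short horizon, the best-response map is explicit, and has exactly one fixed point with $\|\nu\|_\infty \le M$.
The proof in \cite{Tang}, which is the only one that we know of, first solves the two equations for a given $\nu$.
It then estimates how the coefficients and the feedback control vary with $\nu$, finds an invariant ball of strategies, and applies the contraction principle.

The aim of this note is to prove the same theorem by solving for a number instead of a function.
The number is the cumulative trade $z = \int_0^T \nu(s)\,ds$ at the horizon $T$.
The argument rests on three observations:
\begin{itemize}[itemsep = 3 pt]
\item
in equilibrium, the cumulative trade and the marginal value of a token solve a planar ordinary differential equation (ODE), and $z$ determines both of them at time $T$;
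\item
running this ODE backward gives a cumulative trade $G_T(z)$ at time $0$, so the equilibrium condition is $G_T(z) = 0$;
\item
$G_0(z) = z$, so $G_T$ has exactly one zero near the origin when $T$ is small.
\end{itemize}
This removes the stability estimates \cite[Lemma 3.6 and Proposition 3.7]{Tang}, the invariant ball and the contraction \cite[Section 3.3]{Tang}.
It also works for every $M > 0$.
Beyond calculus and Gr\"onwall's inequality, we use only the textbook fact that a $\mathcal{C}^1$ vector field has a $\mathcal{C}^1$ flow, on which the method of characteristics in \cite{Tang} already relies.
No result of \cite{Tang} is assumed.

The model and the explicit formulas below are due to Tang, as is the observation that the population stays in the interior for a short time.
Shooting is a classical method for two-point boundary value problems, see e.g., \cite{Keller}.
Cardaliaguet and Lehalle \cite{CL} reduced a linear-quadratic trading game to such a problem by a polynomial ansatz, and Fu, Hager and Horst \cite{FHH1, FHH2} turned liquidation games into root finding in one or two variables.
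See also \cite{GM, LLS} for finite-dimensional reductions of deterministic mean field games.
Our contribution is to show that a reduction of this kind makes Tang's theorem almost immediate.

\medskip
{\bf Organization of the paper}:
Section \ref{sc2} recalls the model, and Section \ref{sc3} contains the theorem and its complete proof.
Section \ref{sc4} is a supplement, which checks the treatment of the boundary in \cite{Tang} against the miner's original control problem.
We close with some remarks in Section \ref{sc5}.

\medskip
{\bf Notations}:
$\|\cdot\|_\infty$ is the sup-norm on $[0,T]$.
Our $T$ and $e^{-\beta t} p_\nu(t)$ are written $T_0$ and $\widetilde{P}_{\beta,\nu}(t)$ in \cite{Tang}.

\section{Problem formulation}
\label{sc2}

\subsection{The model}
There are $K$ miners, and $N(t)$ is the token supply at time $t \in [0,T]$.
Initially, $Z(0)$ tokens are unstaked, the price is $P(0)$, and the miners' stakes have density $m_0$.
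The price impact is $\eta > 0$, and the discount rate is $\beta > 0$.
The transaction cost $L$ is even, strictly convex and superlinear. Put
\begin{equation*}
\varphi := (L')^{-1} \quad \mbox{and} \quad f(u) := u\varphi(u) - L(\varphi(u)).
\end{equation*}
An average trading rate $\nu \in \mathcal{X}_M := \{\nu \in \mathcal{C}([0,T]) : \|\nu\|_\infty \le M\}$ determines the cumulative trade, the expected price and the reward per staked token:
\begin{equation}
\label{eq:ypa}
y_\nu(t) := \int_0^t \nu(s)\,ds, \quad
p_\nu(t) := P(0) + \eta K y_\nu(t), \quad
a_\nu(t) := \frac{N'(t)}{N(t) - Z(0) + K y_\nu(t)}.
\end{equation}

\subsection{The mean field problem}
Fix $\overline{N} > \sup N$.
Given $\nu$, the HJB equation of a miner with stake $x \in (0,\overline{N})$ is
\begin{equation}
\label{eq:HJB}
\partial_t v + a_\nu x\, \partial_x v + e^{-\beta t} N' f\big(e^{\beta t}\partial_x v - p_\nu\big) = 0,
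\qquad v(T,x) = e^{-\beta T} p_\nu(T)\, x.
\end{equation}
Her feedback control is $\mu[v] := N' \varphi(e^{\beta t}\partial_x v - p_\nu)$, and the staking profile evolves by
\begin{equation}
\label{eq:FP}
\partial_t m + \partial_x (b\, m) = 0, \qquad m(0,\cdot) = m_0, \qquad \mbox{where } b := a_\nu x + \mu[v].
\end{equation}
The best-response map is
\begin{equation}
\label{eq:map}
(\mathcal{T}\nu)(t) := \int_0^{\overline{N}} \mu[v](t,x)\, m(t,x)\,dx.
\end{equation}
As in \cite[Section 3]{Tang}, no condition is imposed at $x = 0$ or $x = \overline{N}$.
Instead, $\nu$ is an {\em equilibrium trading strategy} if $\mathcal{T}\nu = \nu$ and the support of $m(t,\cdot)$ stays uniformly inside $(0,N(t))$.

By a {\em solution} $(v,m)$ we mean the following.
The function $v \in \mathcal{C}^2([0,T] \times (0,\overline{N}))$ satisfies \eqref{eq:HJB}, and $m \in \mathcal{C}([0,T]; L^1(0,\overline{N}))$ is a curve of probability densities that satisfies \eqref{eq:FP} weakly:
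\begin{equation}
\label{eq:weak}
\int \zeta(t,x) m(t,x)\,dx - \int \zeta(0,x) m_0(x)\,dx = \int_0^t\!\!\int (\partial_s \zeta + b\,\partial_x \zeta)\, m \,dx\,ds
\end{equation}
for all $t \le T$ and $\zeta \in \mathcal{C}^1_c([0,T] \times (0,\overline{N}))$.
The weak form is needed because $m_0$ is only assumed continuous.

\section{Well-posedness by shooting}
\label{sc3}

We first write down the candidate solution.
Extend $m_0$ by zero to $\mathbb{R}$, and let
\begin{equation}
\label{eq:qmu}
q_\nu(t) := e^{-\beta T} p_\nu(T)\, e^{\int_t^T a_\nu(s)ds}, \qquad
\mu_\nu(t) := N'(t)\, \varphi\big(e^{\beta t} q_\nu(t) - p_\nu(t)\big).
\end{equation}
The flow of the equation $X' = a_\nu X + \mu_\nu$ is the affine map
\begin{equation*}
\Phi_t(\xi) := A(t)\left(\xi + \int_0^t \frac{\mu_\nu(s)}{A(s)}\,ds\right), \qquad A(t) := e^{\int_0^t a_\nu(s)ds}.
\end{equation*}
Define
\begin{align}
v_\nu(t,x) &:= q_\nu(t)\,x + \int_t^T e^{-\beta s} N'(s)\, f\big(e^{\beta s} q_\nu(s) - p_\nu(s)\big)\,ds, \label{eq:v} \\
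m_\nu(t,x) &:= m_0\big(\Phi_t^{-1}(x)\big) / A(t). \label{eq:m}
\end{align}
The functions $\mu_\nu$, $v_\nu$ and $m_\nu$ are those of \cite[(3.6), (3.8) and (3.12)]{Tang}.
Here is Tang's theorem, with ``$M$ sufficiently large'' relaxed to ``$M > 0$''.

\begin{theorem}
\label{thm:main}
Suppose that
\begin{enumerate}[itemsep = 3 pt]
\item
$N$ is $\mathcal{C}^2$ and nondecreasing on some interval $[0,\overline{T}]$, $\overline{T} > 0$, and $N(0) > 0$;
\item
the initial stake $\delta_0 := N(0) - Z(0)$ is positive;
\item
$L$ is $\mathcal{C}^2$, and $\varphi$ is Lipschitz;
\item
$m_0$ is a continuous probability density supported in $[\varepsilon_0, N(0) - \varepsilon_0]$, where $\varepsilon_0 > 0$.
\end{enumerate}
Then for every $M > 0$ there is $T_M > 0$ such that the following holds for $0 < T \le T_M$.
The map $\mathcal{T}$ is well defined on $\mathcal{X}_M$, is given by $\mathcal{T}\nu = \mu_\nu$, and has exactly one fixed point $\nu^{\rm eq} \in \mathcal{X}_M$.
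This fixed point is an equilibrium trading strategy, with $v$ and $m$ given by \eqref{eq:v} and \eqref{eq:m} at $\nu = \nu^{\rm eq}$.
\end{theorem}

Let $\ell$ be the Lipschitz constant of $\varphi$.
Then $L'' \ge 1/\ell$, so $\varphi$ is $\mathcal{C}^1$ and $f' = \varphi$.
Also $\varphi(0) = 0$, because $L$ is even.\footnote{This is the only use of evenness. Without it, the same proof works for every $M > N'(0)|\varphi(0)|$.}
From now on $M$ is fixed, and ``$T$ small'' refers to a threshold that depends only on $M$ and the data.

\subsection{The best response to a fixed $\nu$}
Let $I := (\varepsilon_0/2,\, N(0) - \varepsilon_0/2)$, and consider the tube
\begin{equation*}
D_\nu := \{(t,\Phi_t(\xi)) : 0 \le t \le T,\ \xi \in I\}.
\end{equation*}
It is a neighborhood of the support of $m_\nu$ in $[0,T] \times \mathbb{R}$.
Since \eqref{eq:HJB} has no boundary condition, we identify $v$ only on this tube, which is all that \eqref{eq:map} needs.

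\begin{lemma}
\label{lem:response}
Under the assumptions of Theorem \ref{thm:main}, let $T$ be small and $\nu \in \mathcal{X}_M$.
Then the denominator in \eqref{eq:ypa} is positive,
\begin{equation}
\label{eq:inside}
D_\nu \subset [0,T] \times (\varepsilon_0/4,\, N(0) - \varepsilon_0/4),
\end{equation}
and $(v_\nu, m_\nu)$ is a solution of \eqref{eq:HJB}--\eqref{eq:FP}.
Every solution $(v,m)$ has $v = v_\nu$ on $D_\nu$ and $m = m_\nu$.
In particular, $\mathcal{T}\nu = \mu_\nu$.
\end{lemma}

\begin{proof}
We have $\|y_\nu\|_\infty \le MT$.
So as $T \to 0$, the denominator tends to $\delta_0$ and $p_\nu, a_\nu, q_\nu, \mu_\nu$ stay bounded, uniformly in $t$ and $\nu$.
Hence $\Phi_t(\xi) - \xi \to 0$ uniformly in $t$, $\nu$ and $\xi \in I$, which gives \eqref{eq:inside}.

Because $q_\nu' = -a_\nu q_\nu$, substitution shows that $v_\nu$ solves \eqref{eq:HJB}, with $\mu[v_\nu] = \mu_\nu$.
The density $m_\nu(t,\cdot)$ is the image of $m_0$ under $\Phi_t$.
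So it has mass one in $(0,\overline{N})$, and \eqref{eq:weak} is the chain rule for $\zeta(s,\Phi_s(\xi))$ integrated against $m_0(\xi)\,d\xi\,ds$.

Now let $(v,m)$ be any solution.
Fix $\xi \in I$, and put $h(t) := \partial_x v(t,\Phi_t(\xi)) - q_\nu(t)$.
The $x$-derivative of \eqref{eq:HJB}, evaluated along this path, reads
\begin{equation*}
h' = -a_\nu h + (\mu_\nu - \mu[v])\,\partial_{xx} v, \qquad \mbox{where } |\mu_\nu - \mu[v]| \le \ell e^{\beta t} N' |h|.
\end{equation*}
As $h(T) = 0$, Gr\"onwall's inequality gives $h \equiv 0$.
So on $D_\nu$ we have $\partial_x v = \partial_x v_\nu$, hence $\partial_t v = \partial_t v_\nu$ by \eqref{eq:HJB}, and hence $v = v_\nu$ by the terminal condition.
Finally, take $\zeta = \psi \circ \Phi_t^{-1}$ with $\psi \in \mathcal{C}_c^1(I)$ in \eqref{eq:weak}.
The right side vanishes, so $m(t,\cdot) = m_\nu(t,\cdot)$ a.e.\ on $\Phi_t(I)$.
This interval already carries mass one, so $m = m_\nu$.
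\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
By Lemma \ref{lem:response}, and since $N(t) \ge N(0)$, it remains to show that $\nu = \mu_\nu$ has exactly one solution in $\mathcal{X}_M$.
We use the standard theorem on initial value problems \cite[Chapter V, Theorem 3.1]{Hartman}:
\begin{quote}
If $F: \Omega \to \mathbb{R}^d$ is $\mathcal{C}^1$ on an open set $\Omega \subset \mathbb{R} \times \mathbb{R}^d$, then for each $(s,w) \in \Omega$ the problem $W' = F(t,W)$, $W(s) = w$ has a unique maximal solution.
As a function of $(t,s,w)$, this solution has an open domain and is $\mathcal{C}^1$.
\end{quote}

\smallskip
\noindent
{\bf Step 1} (A planar ODE).
Consider the system
\begin{equation}
\label{eq:ODE}
y' = N'(t)\,\varphi\big(e^{\beta t} q - P(0) - \eta K y\big), \qquad
q' = -\frac{N'(t)\, q}{N(t) - Z(0) + Ky},
\end{equation}
with the boundary conditions
\begin{equation}
\label{eq:BC}
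y(0) = 0, \qquad q(T) = e^{-\beta T}\big(P(0) + \eta K y(T)\big).
\end{equation}
A strategy $\nu \in \mathcal{X}_M$ satisfies $\nu = \mu_\nu$ if and only if $\nu = y'$ for a solution of \eqref{eq:ODE}--\eqref{eq:BC}.
Indeed, when $y' = \nu$, the condition $y(0) = 0$ says that $y = y_\nu$.
The linear equation for $q$ and its terminal condition then say that $q = q_\nu$, and the equation for $y$ becomes $\nu = \mu_\nu$.

\smallskip
\noindent
{\bf Step 2} (Shooting).
Extend $N$ to negative times as a $\mathcal{C}^2$ function.
The right side of \eqref{eq:ODE} does not involve $T$.
It is $\mathcal{C}^1$ on the open set where $t < \overline{T}$ and the denominator is positive, and this set contains $(t,y,q) = (0,0,P(0))$.
Let $Y(t;T,z)$ be the $y$-component of the solution of \eqref{eq:ODE} with
\begin{equation*}
y(T) = z, \qquad q(T) = e^{-\beta T}(P(0) + \eta K z).
\end{equation*}
Then $Y$ is defined and $\mathcal{C}^1$ near a cube $[-r,r]^3$, for some $r > 0$.
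Set $G_T(z) := Y(0;T,z)$.
Since $G_0(z) = z$, the function $G_T$ tends to the identity in $\mathcal{C}^1([-r,r])$ as $T \to 0$.
So for $T$ small, $G_T$ is strictly increasing and changes sign on $[-r,r]$.
It has exactly one zero $z_T$ there, and $z_T = z_T - G_T(z_T) \to 0$ as $T \to 0$.

\smallskip
\noindent
{\bf Step 3} (Existence and uniqueness).
The solution with $z = z_T$ satisfies \eqref{eq:BC}.
Put $\nu^{\rm eq} := \partial_t Y(\cdot\,;T,z_T)$ on $[0,T]$.
By continuity of $\partial_t Y$,
\begin{equation*}
\|\nu^{\rm eq}\|_\infty \longrightarrow |\partial_t Y(0;0,0)| = N'(0)|\varphi(0)| = 0 \quad \mbox{as } T \to 0.
\end{equation*}
So $\nu^{\rm eq} \in \mathcal{X}_M$ for $T$ small, and it is a fixed point by Step 1.
Conversely, let $MT \le r$, and let $\nu \in \mathcal{X}_M$ be any fixed point.
Then $z := y_\nu(T) \in [-r,r]$, and $y_\nu = Y(\cdot\,;T,z)$ by Step 1 and uniqueness for \eqref{eq:ODE}.
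Thus $G_T(z) = y_\nu(0) = 0$, so $z = z_T$ and $\nu = \nu^{\rm eq}$.
\qed

\section{The boundary conditions}
\label{sc4}

The proof of Theorem \ref{thm:main} is complete, and does not use this section.
In the control problem behind \eqref{eq:HJB}, a miner whose stake reaches $0$ or $N(t)$ stops and receives its market value.
These boundary conditions are set aside in \cite{Tang} because the population never reaches the boundary.
We add a check that no single miner gains by deviating toward it.

Fix $\nu$, and write the miner's own trading rate as $N'\theta$, with $\theta$ measurable and $N'\theta$ integrable.
(When $N' = 0$, trading is infinitely costly, since $L$ is superlinear.)
Her stake solves $X' = a_\nu X + N'\theta$, $X(t) = x$.
Let $\tau$ be the first time $s \ge t$ with $X(s) \in \{0,N(s)\}$, and $\tau = T$ if there is none.
Her payoff \cite[Section 2.3]{Tang} is
\begin{equation*}
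J(\theta) := e^{-\beta\tau} p_\nu(\tau) X(\tau) - \int_t^\tau e^{-\beta s} N' \big(p_\nu \theta + L(\theta)\big)\,ds \ \in [-\infty,\infty).
\end{equation*}

\begin{proposition}
\label{prop:boundary}
Under the assumptions of Theorem \ref{thm:main}, let $T$ be small, $\nu \in \mathcal{X}_M$ and $(t,x) \in D_\nu$.
Then $\sup_\theta J(\theta) = v_\nu(t,x)$, and the trading rate $\mu_\nu$ attains the supremum.
\end{proposition}

\begin{proof}
We use the usual verification argument.
Let $u := e^{\beta s} q_\nu - p_\nu$ and $\theta_* := \varphi(u)$, so that $\mu_\nu = N'\theta_*$.
By \eqref{eq:HJB}, $\frac{d}{ds} v_\nu(s,X(s)) = e^{-\beta s} N' \big((u + p_\nu)\theta - f(u)\big)$.
Integrating, and using $u = L'(\theta_*)$, we get
\begin{equation*}
J(\theta) = v_\nu(t,x) + R - \int_t^\tau e^{-\beta s} N' \big[L(\theta) - L(\theta_*) - L'(\theta_*)(\theta - \theta_*)\big]\,ds,
\end{equation*}
where $R := e^{-\beta\tau} p_\nu(\tau) X(\tau) - v_\nu(\tau,X(\tau))$.
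The bracket is at least $(\theta - \theta_*)^2/(2\ell)$.

Write $x = \Phi_t(\xi)$ with $\xi \in I$.
If $\tau = T$, then $R = 0$ and $J(\theta) \le v_\nu(t,x)$.
Equality holds for $\theta = \theta_*$, whose path $\Phi_s(\xi)$ avoids the boundary by \eqref{eq:inside}.

Suppose that $\tau < T$, and let $E := \int_t^\tau N' (\theta - \theta_*)^2\,ds$.
By \eqref{eq:inside} and the Cauchy--Schwarz inequality,
\begin{equation*}
\frac{\varepsilon_0}{4} \le |X(\tau) - \Phi_\tau(\xi)| = \left| \int_t^\tau \frac{A(\tau)}{A(s)}\, N' (\theta - \theta_*)\,ds \right| \le C\sqrt{TE}.
\end{equation*}
Also $|R| \le C$, because $0 \le X(\tau) \le \overline{N}$.
Here $C$ depends only on $M$ and the data.
Hence
\begin{equation*}
J(\theta) - v_\nu(t,x) \le C - \frac{e^{-\beta T}\varepsilon_0^2}{32\,\ell\, C^2\, T},
\end{equation*}
which is negative for $T$ small.
\end{proof}

So for short horizons, the value function of the stopped problem equals $v_\nu$ on a neighborhood of the population.
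It yields the same map $\mathcal{T}$, and hence the same equilibrium.

\section{Concluding remarks}
\label{sc5}

Under the assumptions of Theorem \ref{thm:main}, the short-time equilibrium is encoded by a single number $z_T$, the zero of an increasing function.
It can therefore be located by bisection, at the cost of one integration of \eqref{eq:ODE} per step.

We have not tried to quantify $T_M$, and we do not settle the question of the maximal horizon raised in \cite{Tang}.
However, the equivalence in Step 1 does not require $T$ to be small.
For any horizon, the continuous solutions of $\nu = \mu_\nu$ with a positive denominator in \eqref{eq:ypa} correspond one-to-one to the zeros of $G_T$ on its domain.
A long-time theory would have to count these zeros, and also to handle the miners who reach the boundary.

\begin{thebibliography}{99}

\bibitem{AC}
R.~Almgren and N.~Chriss.
\newblock Optimal execution of portfolio transactions.
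\newblock {\em J. Risk}, 3(2):5--39, 2001.

\bibitem{CL}
P.~Cardaliaguet and C.-A. Lehalle.
\newblock Mean field game of controls and an application to trade crowding.
\newblock {\em Math. Financ. Econ.}, 12:335--363, 2018. arXiv:1610.09904.

\bibitem{FHH1}
G.~Fu, P.~P. Hager, and U.~Horst.
\newblock Mean-field liquidation games with market drop-out.
\newblock 2023. arXiv:2303.05783.

\bibitem{FHH2}
G.~Fu, P.~P. Hager, and U.~Horst.
\newblock A mean-field game of market entry: portfolio liquidation with trading constraints.
\newblock 2024. arXiv:2403.10441.

\bibitem{GM}
P.~J. Graber and A.~R. M\'esz\'aros.
\newblock On some mean field games and master equations through the lens of conservation laws.
\newblock 2022. arXiv:2208.10360.

\bibitem{Hartman}
P.~Hartman.
\newblock {\em Ordinary Differential Equations}.
\newblock SIAM, second edition, 2002.

\bibitem{Keller}
H.~B. Keller.
\newblock {\em Numerical Methods for Two-Point Boundary-Value Problems}.
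\newblock Blaisdell, 1968.

\bibitem{LLS}
J.-M. Lasry, P.-L. Lions, and B.~Seeger.
\newblock Dimension reduction techniques in deterministic mean field games.
\newblock 2021. arXiv:2105.02718.

\bibitem{Tangsuv}
W.~Tang.
\newblock Trading and wealth evolution in the Proof of Stake protocol.
\newblock 2023. arXiv:2308.01803.

\bibitem{Tang}
W.~Tang.
\newblock Proof of Stake economy under centralized exchanges -- a mean field model.
\newblock 2026. arXiv:2606.09003.

\bibitem{TY}
W.~Tang and D.~D. Yao.
\newblock Trading under the Proof-of-Stake protocol -- a continuous-time control approach.
\newblock 2022. arXiv:2207.12581.

\end{thebibliography}

\end{document}
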